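# Clearing the Memory Market: Uniqueness and Efficiency under Square Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who promote and suppress past events compete for a fixed amount of attention, and the platform chooses the rule that turns event scores into shares. We study this choice in open markets, where effort has a symmetric quadratic cost, importances are positive, every agent may act on every event, and budgets are slack. Among smooth rules that allocate in proportion to a positive increasing weight of the score, we characterize those that never have two pure equilibria. Their weight must grow like the square of the score, which excludes softmax at every gain. When each agent's stakes have spread at most one, an explicit square rule has a unique equilibrium for any numbers $n$ of agents and $m$ of events, and gradient play with step at most $1/(n+2)$ converges to it from every start. If the importance vector has norm at most 2, a variant keeps these properties and loses at most 20 in allocative welfare, whatever $n$ and $m$ are. Under the same bounds and independent private stakes, this variant, tuned to $n$ alone, has expected loss $O(\min\{n,\sqrt{n\log m}\})$ in every Bayes–Nash equilibrium, effort included. No mechanism whose costs are wasted achieves a better worst-case order.

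## I. INTRODUCTION

A platform may hold many events, and many people may want each of them remembered or forgotten. The platform controls neither number, nor the cost of influence. It does control how scores are converted into visibility. A useful rule should give a predictable and reasonable outcome however large the crowd and the record become.

Wadhwa and Sultana [1] introduced the Memory Market Game (MMG) to describe this competition. For quadratic costs and a softmax rule with gain $\lambda$, they prove uniqueness of equilibrium and convergence of gradient play when $5n\lambda^2M\hat g<2c_{\min}$. Here $M$ is the capacity, $\hat g$ the largest stake and $c_{\min}$ the smaller cost coefficient. Their condition is free of the number of events, but it forces the gain to zero as the number of agents grows. We ask which rules avoid this, and how well such rules allocate.

The paper has four results. The first three concern *open markets*, which have symmetric quadratic costs, positive importances, unrestricted eligibility and slack budgets.

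First, we characterize the smooth ratio rules under which no open market has two pure equilibria (Theorem 1). All have asymptotically quadratic weights. No ratio rule keeps this property if restricted eligibility or binding budgets are allowed (Proposition 1).

Second, for bounded individual stakes we give two square rules with a unique equilibrium and globally convergent small-step gradient play, under conditions free of both $n$ and $m$ (Theorem 2). One works for every importance vector. The other needs a bound on its norm, and has an allocation loss independent of $n$ and $m$ (Corollary 1).

Third, for bounded independent private stakes and squared importance norm $O(\sqrt n)$, the second rule, tuned to $n$, has expected loss $O(\sqrt{n\log m})$ in every Bayes–Nash equilibrium (Theorem 3). It uses no knowledge of the distributions.

Fourth, this order, capped at $n$, is optimal among all mechanisms whose costs are wasted (Theorem 4).

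*Related literature:* Ratio rules are the contest success functions axiomatized by Skaperdas [2]. The nearest characterization we know is by Madmon et al. [3]. They show that a proportional ranking rule induces concave games among publishers exactly when its activation function is concave. Each publisher there moves and values only its own item. Here everyone moves and values every event, and the admissible weights turn out to be convex.

Quadratic voting is a second source. Lalley and Weyl [4] prove asymptotic efficiency for two alternatives and identically distributed values. An open softmax market with equal importances is strategically the quadratic transfers mechanism of Eguia et al. [5], [6], who prove asymptotic efficiency results for a fixed set of alternatives. We borrow the summation of first-order conditions from this literature. Let $T$ be the optimal welfare divided by the largest individual value. For softmax, Monroe and Waggoner [7] guarantee a welfare ratio of $1-(2/T)^{2/5}$ when $m=2$ and $1/m$ in general, and they raise the possibility of inefficiency even when $T$ is exponential in $m$. By changing the rule we obtain $1-20/T$ for every $m$, together with uniqueness.

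Squared totals come from quadratic funding [8]. Pasquini [9] normalizes them to a fixed pool and studies the first-order conditions under complete information. Our rules add a reserve to those shares, which bounds their curvature in every dimension. Our lower bound adapts the money-burning arguments of Hartline and Roughgarden [10] and Drexl and Kleiner [11].

## II. THE MEMORY MARKET GAME

### A. Events, scores and clearing rules

We take the game of [1] with quadratic costs and one cost coefficient for both preservation and suppression. There are $n$ agents and a set $\mathcal E=\{1,\dots,m\}$ of events, $m\ge2$, with importance vector $\omega$. No best response preserves and suppresses the same event, so agent $i$'s strategy is a net effort $y_i\in\mathbb R^m$. The scores are
$$S=\omega+\sum_i y_i .$$

We absorb the capacity and the cost coefficient into the stakes. A *clearing rule* is then a $C^1$ map $S\mapsto x(S)$ into the probability simplex. We write $|\cdot|$ for the Euclidean norm, $S_+$ for the coordinatewise positive part, and $\mathbf 1_e$ for a coordinate vector.

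**Definition 1 (Ratio rule).** A ratio rule has the form
$$x_e(S)=\frac{w(S_e)}{\sum_k w(S_k)},$$
where $w:\mathbb R\to(0,\infty)$ is $C^1$. For some $s_0\in[-\infty,0]$, the weight $w$ is constant below $s_0$ and is $C^2$ with $w'>0$ on $I=(s_0,\infty)$. We denote by $\psi:J\to I$ the inverse of $\sqrt w$ on $I$.

Softmax is the ratio rule with $w(s)=e^{\lambda s}$.

### B. Budgets, payoffs and equilibrium

Agent $i$ has an eligibility set $\mathcal E_i$, a finite budget $B_i>0$ and a stake vector $\gamma_i\in\mathbb R^m$. With $F_\gamma(S):=\langle\gamma,x(S)\rangle$, its feasible set and payoff are
$$\Sigma_i=\{y:\ |y|^2\le B_i,\ y_e=0\text{ for }e\notin\mathcal E_i\},\qquad U_i=F_{\gamma_i}(S)-|y_i|^2 .$$
A *Memory Market Equilibrium* (MME) is a pure Nash equilibrium. The *spread* $g_i=\max_e\gamma_{ie}-\min_e\gamma_{ie}$ bounds what agent $i$ can gain from any reallocation. The total stake is $\Gamma=\sum_i\gamma_i$.

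A market is *open* if

- **(A1)** $\omega_e>0$ for every $e$;
- **(A2)** $\mathcal E_i=\mathcal E$ for every $i$;
- **(A3)** $B_i>g_i$ for every $i$.

Where stated we also assume **(A4)** $g_i\le1$ for every $i$. Given any known bound on the spreads, (A4) is a choice of units for payoffs and scores.

## III. STRUCTURE AND DYNAMICS

The game need not have a potential [1]. In an open market, however, equilibrium scores are critical points of
$$\Phi(S):=F_\Gamma(S)-|S-\omega|^2 .$$
Since $F_\Gamma$ is bounded, $\Phi$ attains its maximum.

**Lemma 1 (Aggregation).**

(i) At an MME of an open market, $y_i=\frac12\nabla F_{\gamma_i}(S)$ for all $i$, and $\nabla\Phi(S)=0$. In particular, the scores determine the MME.

(ii) Suppose $x$ is $C^2$ near $S$. There is $g_0>0$, depending only on $x$ and $S$, with the following property. In any market with all $g_i\le g_0$, a profile with scores $S$ is an MME if each $y_i$ is the projection of $\frac12\nabla F_{\gamma_i}(S)$ onto $\Sigma_i$.

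*Proof.* Comparison with zero effort shows that a best response has $|y_i|^2\le g_i<B_i$. It is therefore interior and satisfies the stated first-order condition. Summing over agents gives $\nabla\Phi(S)=0$.

For (ii), there is $K>0$ with $\|x(S+h)-x(S)-Dx(S)h\|_1\le K|h|^2$ for all $h$. This follows from Taylor's theorem for small $h$ and from boundedness of $x$ for the rest. A feasible deviation to $y_i+h$ thus gains at most
$$\langle\nabla F_{\gamma_i}(S)-2y_i,h\rangle+(Kg_i-1)|h|^2 .$$
The first term is nonpositive by the projection property. Take $g_0=1/K$. ∎

### A. Which rules guarantee uniqueness

**Theorem 1 (Characterization).** For a ratio rule the following are equivalent.

(a) No open market, with any numbers of agents and events, has two MMEs.

(b) For some $\varepsilon>0$, no open market of identical agents with $g_i\le\varepsilon$ has two MMEs.

(c) The interval $J$ is unbounded, $\psi$ is concave, and $\psi(p)^2-\kappa p^2$ is convex and nonincreasing for some $\kappa>0$.

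Under (c), $w(s)/s^2\to1/\kappa$ as $s\to\infty$. Moreover, for every $\Gamma$ and every positive $\omega$, the function $\Phi$ has exactly one critical point, and its Hessian there is negative definite.

*Proof.* Every critical point of $\Phi$ lies in $I^m$. Indeed, $S_e\le s_0$ would give $\partial_ex=0$ and hence $S_e=\omega_e>0$. On $I^m$ we use the coordinates $p_e=\sqrt{w(S_e)}$, in which
$$\Phi=\frac{p^\top Gp}{|p|^2}-2\sum_e\varphi_e(p_e),\qquad G=\operatorname{diag}\Gamma,\quad \varphi_e=\tfrac12(\psi-\omega_e)^2 .$$

*(c) implies (a).* The function
$$H_e(p):=2\varphi_e(p)-\kappa p^2=(\psi^2-\kappa p^2)-2\omega_e\psi+\omega_e^2$$
is convex and has a strictly negative derivative. Let $\bar p$ be a critical point of $\Phi$, put $b_e=-\frac12H_e'(\bar p_e)>0$, and define
$$\Psi(p)=\frac{p^\top Gp}{|p|^2}-\kappa|p|^2+2\langle b,p\rangle .$$
Then $\Phi-\Psi$ is concave with zero gradient at $\bar p$, so $\bar p$ is also critical for $\Psi$. In polar coordinates $p=ru$, $|u|=1$,
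$$\Psi=u^\top\big(G+bb^\top/\kappa\big)u-\kappa\big(r-\langle b,u\rangle/\kappa\big)^2 .$$
At $\bar p$ the last bracket therefore vanishes, and $\bar p/|\bar p|$ is a positive eigenvector of $G+bb^\top/\kappa$. This symmetric matrix has positive off-diagonal entries. By the Perron–Frobenius theorem, the eigenvalue is the largest one and is simple.

Hence $\bar p$ is the unique maximizer of $\Psi$ on the positive orthant, with negative definite Hessian. Adding $\Phi-\Psi$ gives the same for $\Phi$ on $J^m$. Two critical points cannot both be the unique maximizer, so Lemma 1(i) gives (a).

A convex nonincreasing function is $O(p)$ at infinity. Thus $\psi(p)^2/p^2\to\kappa$, which is the stated limit.

Clearly (a) implies (b). We now assume (b) and prove (c).

*Step 1: a second-order condition.* Every critical point of every $\Phi$ is a global maximizer. Otherwise $\Phi$ has two critical points, and by Lemma 1(ii) both are equilibrium scores for $n$ agents with stakes $\Gamma/n$ and unit budgets, once $n$ is large.

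Take any $p\in J^m$ and positive $\omega$ satisfying
$$\sum_ep_e\varphi_e'(p_e)=0. \tag{1}$$
With $\Gamma_e=|p|^2\varphi'_e(p_e)/p_e$ we have $p^\top Gp=0$, and $p$ is critical. Move along $p_e(1+t\theta_e)$ and put $\alpha=\sum_e\theta_ep_e^2/|p|^2$. The coefficient of $t^2$ in $\Phi$ is
$$\sum_ep_e\varphi_e'\,(\theta_e^2-4\alpha\theta_e)-\sum_ep_e^2\varphi_e''\,\theta_e^2 .$$
It must be nonpositive. By (1), this means
$$\sum_ep_e\varphi_e'\,(\theta_e-2\alpha)^2\le\sum_ep_e^2\varphi_e''\,\theta_e^2 . \tag{2}$$

*Step 2: two large groups and one important event.* Define
$$A=\frac{\psi\psi'}p,\qquad D=(\psi\psi')'=A+pA',\qquad \chi=-\frac{p\psi''}{\psi'} .$$
On $J_+=\{\psi>0\}$ we have $A>0$. Fix $p_1,p_2\in J_+$ and $p_3\in J$, and write $A_j=A(p_j)$.

For $j=1,2$, place $\lceil N/p_j^2\rceil$ events of importance $1/N$ at $p_j$. Over group $j$, the sums of $p\varphi'$ and $p^2\varphi''$ are $NA_j+O(1)$ and $ND(p_j)+O(1)$.

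Add one event at $p_3$, with importance chosen to make (1) hold. That importance is positive for large $N$, and for this event
$$p_3\varphi'=-N(A_1+A_2)+O(1),\qquad p_3^2\varphi''=N\chi(p_3)(A_1+A_2)+O(1).$$

Set $\theta_e=1$ on the first group, $0$ on the second, and an arbitrary $\theta$ on the last event. Then $\alpha\to\frac12$. Dividing (2) by $N$ and letting $N\to\infty$ gives
$$D(p_1)-A_2+(A_1+A_2)\big[\chi(p_3)\theta^2+(1-\theta)^2\big]\ge0 . \tag{3}$$

*Step 3: solving the inequality.* Let $\beta$ be the infimum of the bracket over $p_3$ and $\theta$. It is finite by (3). Small $\theta>0$ shows $\beta<1$, and $\theta=1$ shows $\chi\ge\beta$ on $J$. By (3), $\kappa:=\sup_{J_+}A$ is finite and
$$D+\beta A\ge(1-\beta)\kappa>0\quad\text{on }J_+ . \tag{4}$$
Since $(\psi^2)'\le2\kappa p$ and $\psi$ is unbounded above, $J$ is unbounded.

If $\beta<0$, then (4) gives $pA'=D-A\ge-\beta\kappa>0$. This makes $A$ unbounded, a contradiction.

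If $\beta>0$, then $\chi\ge\beta$ gives $\psi'=O(p^{-\beta})$ and $\psi=O(p^{1-\beta})$. So $A\to0$ and $D\le\psi'^2\to0$, contradicting (4).

Thus $\beta=0$. It follows that $\psi$ is concave and that $A\le\kappa\le D$ on $J_+$. At any other $p\in J$ we have $A(p)\le0$, and concavity gives
$$D(p)\ge\psi'(p)^2\ge\psi'(p_1)^2\ge D(p_1)\ge\kappa .$$
The first two derivatives of $\psi^2-\kappa p^2$ are $2p(A-\kappa)$ and $2(D-\kappa)$, which proves (c). ∎

**Remark 1 (Examples).** Softmax fails at every gain, even against arbitrarily small agents. So does every weight that grows like a power other than two. The weights $a+s_+^2$, $a>0$, satisfy (c), since $\psi=\sqrt{p^2-a}$. So does $\exp(2\operatorname{arsinh}(\lambda s/2))$, for which $\psi=(p-1/p)/\lambda$. Compressing the scores in this way before applying softmax therefore removes multiplicity in open markets at every gain.

The next result shows that the restrictions on eligibility and budgets cannot be avoided.

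**Proposition 1 (Openness is needed).** Fix any ratio rule. If either (A2) or (A3) is dropped, some market satisfying the other two conditions has two MMEs.

*Proof.* Drop (A2), and take $\omega=(1,1,1)$ and $S'=(1,2,3)$. The derivative $\partial_eF_\gamma$ is a positive multiple of $\langle\gamma,\mathbf 1_e-x\rangle$. The vectors $\mathbf 1_e-x(\omega)$ and $\mathbf 1_e-x(S')$ are linearly independent, because their two coordinates other than $e$ are equal and nonzero in the first and unequal in the second. So some $\gamma^e$ makes $\frac12\partial_eF_{\gamma^e}$ equal to $0$ at $\omega$ and to $S'_e-1$ at $S'$. For each $e$, take $N$ agents with stakes $\gamma^e/N$, unit budgets and eligibility set $\{e\}$. For large $N$, Lemma 1(ii) gives MMEs with scores $\omega$ and $S'$.

Now drop (A3). By Theorem 1 we may assume (c). Then $\psi'\to\sqrt\kappa$, so $sw'(s)/w(s)\to2$. Take $\omega=(3s/2,s/2)$ and $S'=(s,s)$, and let $a$ and $a'$ be the norms of $\nabla x_2$ at these points. As $s\to\infty$, $sa\to0.12\sqrt{10}$ and $sa'\to1/\sqrt2$. Fix $s$ with $a<a'$.

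The vector $S'-\omega$ is a positive multiple of $\nabla x_2(S')$. Put $t=|S'-\omega|/(a'-a)$. Take $N$ agents with stakes $(0,2t/N)$ and unit budgets, and $N$ with the opposite stakes and budgets $(ta/N)^2$. The projections in Lemma 1(ii) sum to $0$ at $\omega$ and to $S'-\omega$ at $S'$. For large $N$ both are therefore equilibrium scores. ∎

### B. Square rules and projected gradient play

With $Q=|S_+|^2$, define
$$x_e(S)=\frac{S_{e+}^2+\rho(Q)/m}{Z(Q)},\qquad Z(Q)=Q+\rho(Q). \tag{5}$$
For a parameter $R>0$ we consider two choices of $\rho$:

- the *fixed reserve* $\rho\equiv R$, which is the ratio rule with $w(s)=R/m+s_+^2$;
- the *fading reserve* $\rho(Q)=R\,(1-Q/(4R))_+^2$, which is not a ratio rule and can give one event the whole capacity.

Put $t=Q/(4R)$. The fading reserve has $Z=R(1+t)^2$ for $t\le1$ and $Z=Q$ for $t\ge1$. In both cases
$$\max\{Q,R\}\le Z\le Q+R,\qquad \tfrac12\le Z'\le1 .$$
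Adding a constant to $\gamma_i$ does not affect incentives, so when analysing (5) we take $\sum_e\gamma_{ie}=0$.

**Lemma 2 (Curvature).** Let $\gamma$ have sum zero and spread $g$. Under either reserve,
$$\tfrac12\partial_eF_\gamma=\frac{S_{e+}}Z\,d_e,\qquad d_e:=\gamma_e-Z'F_\gamma,\qquad |d_e|\le g. \tag{6}$$
Moreover, $|\nabla F_\gamma|\le2g/\sqrt R$, and $\nabla F_\gamma$ is $(4g/R)$-Lipschitz.

*Proof.* Differentiate $F_\gamma=\sum_e\gamma_eS_{e+}^2/Z$. Both $0$ and $F_\gamma$ lie in $[\min_e\gamma_e,\max_e\gamma_e]$, and hence so does $Z'F_\gamma$. This gives (6), and $\sqrt Q/Z\le R^{-1/2}$ gives the gradient bound.

The gradient is locally Lipschitz. With $v_e=d_eS_{e+}$, its Jacobian is almost everywhere
$$\frac2Z\operatorname{diag}\big(d_e1_{\{S_e>0\}}\big)-\frac{4Z'}{Z^2}\big(vS_+^\top+S_+v^\top\big)-\frac{4Z''F_\gamma}ZS_+S_+^\top .$$
Its norm is at most $g\,(2/Z+8Z'Q/Z^2+4Z''Q/Z)$. For the fixed reserve, the bracket is at most $2/R+2/R$. For the fading reserve, it is at most $10/(4R)$ when $t>1$. When $t<1$ it equals
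$$\frac1R\Big[\frac2{1+t}+\frac{16t}{(1+t)^3}\Big],$$
which is at most $4/R$ because $4t^3+10t^2-8t+2>0$ for $t\ge0$. ∎

**Theorem 2 (Unique equilibrium and global convergence).** Let (A1)–(A4) hold. Use either the fixed reserve with $R\ge4$ or the fading reserve with $R\ge\max\{4,|\omega|^2\}$. Then the game has exactly one Nash equilibrium, mixed strategies included. It is pure, and its scores maximize $\Phi$.

For $0<\eta\le1/(n+2)$, synchronous projected-gradient play in net efforts,
$$y_i^{j+1}=\operatorname{Proj}_{\Sigma_i}\big\{y_i^j+\eta\nabla_{y_i}U_i(y^j)\big\},$$
converges to this equilibrium from every feasible start. The convergence is geometric, with constants that may depend on the instance, the step and the start.

*Proof.* By Lemma 2, $U_i$ is strictly concave in $y_i$ against every profile of the others. Every equilibrium is therefore pure. One exists because the game is continuous and concave on compact convex strategy sets [12].

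*Uniqueness.* By Lemma 1(i), it suffices to show that $\Phi$ has a single critical point. We also show that its Hessian there is negative definite. For the fixed reserve, both facts follow from Theorem 1.

For the fading reserve, (6) and (A1) show that a critical point has $S>0$. It also has $Q<4R$. Otherwise $\langle S,\nabla F_\Gamma\rangle=0$ by (6), so $|S|^2=\langle\omega,S\rangle$ and $Q\le|\omega|^2\le R$.

On the region $\{S>0,\ Q<4R\}$, put $\xi_e=S_e^2/Z$ and $u=(1-\sum_e\xi_e)^{1/2}$. The map $S\mapsto\xi$ is a diffeomorphism onto the convex set $\{\xi>0,\ \sum_e\xi_e<1\}$, with inverse $S_e=2\sqrt{R\xi_e}/(1+u)$. Substitution gives
$$\Phi=\langle\Gamma,\xi\rangle-8R\,\frac{T^2}{1+u}+\text{const},$$
where
$$T=(1-\sqrt V)^{1/2},\qquad V=\frac1{4R}\Big(\sum_e\omega_e\sqrt{\xi_e}\Big)^2\le\frac14 .$$

The function $V$ is a positive combination of the geometric means $\sqrt{\xi_e\xi_k}$. It is thus concave, with negative second derivative in every direction not parallel to $\xi$. The function $u$ is concave, with negative second derivative in the direction $\xi$. The map $V\mapsto T$ is convex with negative derivative on $(0,4/9)$. Finally, $T^2/(1+u)$ is jointly convex in $(T,u)$, with positive derivative in $T$ and negative derivative in $u$. By the chain rule, $\Phi$ has a negative definite Hessian in $\xi$ everywhere, which proves both facts.

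*Convergence.* The unprojected update is
$$(1-2\eta)y_i^j+2\eta\cdot\tfrac12\nabla F_{\gamma_i}(S^j).$$
This is a convex combination of feasible points, because $|\frac12\nabla F_{\gamma_i}|^2\le g_i^2/R<B_i$. The projection is therefore inactive, and summing over agents gives $S^{j+1}=S^j+\eta\nabla\Phi(S^j)$.

Since $\nabla\Phi$ is $(n+2)$-Lipschitz, each step raises $\Phi$ by at least $\frac\eta2|\nabla\Phi(S^j)|^2$. The iterates are bounded, so they converge to the only critical point $S^\star$. The Hessian there has spectrum in $[-(n+2),0)$, so the iteration is a contraction near $S^\star$. The inequality
$$|y_i^{j+1}-y_i^\star|\le(1-2\eta)|y_i^j-y_i^\star|+\eta|S^j-S^\star|$$
transfers geometric convergence to the efforts. ∎

## IV. DISTORTIONS AT EQUILIBRIUM

As in quadratic voting, we evaluate an outcome by the agents' total stake. The *allocation loss* and the *net loss* are
$$L=\max_e\Gamma_e-\langle\Gamma,x\rangle,\qquad L^{\rm net}=L+\sum_i|y_i|^2 .$$
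This benchmark differs from the proportional-importance target of [1].

### A. Known stakes

**Corollary 1 (Loss independent of $n$ and $m$).** Under the hypotheses of Theorem 2, the equilibrium of the fading reserve has $L\le5R$. In particular, $L\le20$ if $|\omega|\le2$ and $R=4$.

*Proof.* Let $e$ maximize $\Gamma_e$. The scores $2\sqrt R\,\mathbf 1_e$ give $e$ the whole capacity. Since the equilibrium scores maximize $\Phi$,
$$L\le|2\sqrt R\,\mathbf 1_e-\omega|^2\le4R+|\omega|^2\le5R .\qquad∎$$

In a voting application the designer chooses $\omega$ and may redistribute the payments. For values in $[0,1]$, the unique equilibrium then attains at least a fraction $1-20/\max_e\Gamma_e$ of optimal welfare, with any number of alternatives.

### B. Private stakes

Now let the $\gamma_i$ be independent random vectors, each observed only by its owner. Their laws may differ, and the coordinates of one vector may be dependent. The agents know the laws, but the platform need not.

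**Theorem 3 (Every Bayes–Nash equilibrium).** Let (A1) and (A2) hold, let $B_i>1$, and let the stakes be independent with $g_i\le1$. Use the fading reserve with $R\ge\max\{14\sqrt n,|\omega|^2\}$. Then a Bayes–Nash equilibrium exists, and every one satisfies
$$\mathbb E L^{\rm net}\le CR+2\sqrt{2n\ln(2m)}$$
for an absolute constant $C$.

The main danger is that all scores are occasionally small together. The reserve then takes over, at a loss that can be of order $n$. We control this by finding a weighted sum of scores in which competition between events cancels.

*Proof.* Games with independent types, compact type and action spaces, and continuous payoffs have an equilibrium in distributional strategies [13]. Fix any equilibrium. By strict concavity it is pure, and as in Lemma 1,
$$y_i=\mathbb E\big[\tfrac12\nabla F_{\gamma_i}(S)\mid\gamma_i\big]\quad\text{almost surely}. \tag{7}$$
In particular $|y_i|\le R^{-1/2}$, so effort costs at most $n/R\le R$ in total.

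Put $\epsilon=\sqrt n/R\le1/14$, $s=\mathbb ES$ and $\mu=\mathbb E\Gamma$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

*Step 1: each score fluctuates in proportion to its mean.* Let $b_e=\max_i\operatorname{ess\,sup}|y_{ie}|$. By (6), (7) and independence,
$$Rb_e\le\mathbb ES_{e+}+2b_e\le s_{e+}+(\sqrt n+2)b_e .$$
Hence $b_e\le2s_{e+}/R$. If $s_e\le0$, then $b_e=0$ and $s_e=\omega_e>0$, which is impossible. Therefore
$$s_e>0,\qquad |y_{ie}|\le2s_e/R,\qquad \mathbb ES_{e+}\le2s_e . \tag{8}$$

Independence gives $\operatorname{Var}S_e\le4\epsilon^2s_e^2$ and $\mathbb E|S-s|^2\le\epsilon^2R$. By Chebyshev's inequality, for any $e,k\in\mathcal E$ the following hold together with probability at least $1-36\epsilon^2\ge\frac12$:
$$S_e\ge s_e/2,\qquad S_k\ge s_k/2,\qquad |S-s|\le\sqrt R/2 . \tag{9}$$
The bounded-differences inequality also gives the moment bounds
$$\|S_e\|_{L^8}\lesssim s_e,\qquad \big\||S-s|\big\|_{L^8}\lesssim\sqrt R . \tag{10}$$

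*Step 2: an almost sure linearization.* Let the index $0$ stand for the reserve, with $\gamma_{i0}=\Gamma_0=\mu_0=0$. Put
$$z_k=\frac{Z'S_{k+}^2}Z\quad(k\in\mathcal E),\qquad z_0=1-\sum_{k\in\mathcal E}z_k=\frac{(1-t)_+}{1+t},$$
where $t=Q/(4R)$. Then $\rho/Z=z_0^2\le z_0$, and (6) reads
$$\tfrac12\partial_eF_\gamma=\frac{S_{e+}}Z\sum_{k=0}^mz_k(\gamma_e-\gamma_k).$$
Define $P_{ek}=\mathbb E[S_{e+}z_k/Z]$ for $e\in\mathcal E$ and $0\le k\le m$.

Fix $i$. Let $S'$ be $S$ with $y_i$ replaced by an independent copy, so that $S'$ has the law of $S$ and is independent of $\gamma_i$.

For stakes of spread at most one, the factor $d_e/Z$ in (6) is bounded by $1/R$. It is also $5R^{-3/2}$-Lipschitz, because $|\nabla(Z'F_\gamma)|\le3/\sqrt R$ and $|\nabla Z|\le2\sqrt Z$. Replacing $S$ by $S'$ therefore changes $\frac12\partial_eF_{\gamma_i}$ by at most $(4s_e+10S'_{e+})/R^2$. With (7) and (8), this gives
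$$\Big|y_{ie}-\sum_{k=0}^mP_{ek}(\gamma_{ie}-\gamma_{ik})\Big|\le\frac{24s_e}{R^2}.$$
Sum over agents and use $24\epsilon^2\le\frac18$. Almost surely,
$$\Big|S_e-\omega_e-\sum_{k=0}^mP_{ek}(\Gamma_e-\Gamma_k)\Big|\le\frac{s_e}8 . \tag{11}$$

Let $*\in\mathcal E$ maximize $\mu_e$, and put $\Delta_k=\mu_*-\mu_k$. All $\Delta_k$ are nonnegative, including $\Delta_0=\mu_*$, because the stakes sum to zero. Take expectations in (11) and use $\sum_kP_{ek}\le2s_e/R$ to obtain
$$\sum_{k=0}^mP_{ek}\Delta_k\le2s_e\,(1+\Delta_e/R). \tag{12}$$

*Step 3: a nearly conserved sum.* With $W=R+|s|^2$, we claim that
$$P_{ek}\asymp s_es_k^2/W^2\qquad(e,k\in\mathcal E). \tag{13}$$
The lower bound follows from (9), on which $Z\le2W$. For the upper bound, $|s|\le|S_+|+|S-s|$ gives $W/Z\le3+2|S-s|^2/R$. Hölder's inequality and (10) then yield
$$W^2P_{ek}\le\|S_e\|_{L^8}\|S_k\|_{L^8}^2\|W/Z\|_{L^4}^2\lesssim s_es_k^2 .$$

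Let $\pi>0$ be a stationary measure of the Markov chain on $\mathcal E$ with rates $P_{ek}$, scaled so that $\langle\pi,s\rangle=|s|^2$. Thus
$$\sum_{e\in\mathcal E}\pi_eP_{ek}=\pi_k\sum_{l\in\mathcal E}P_{kl}\qquad(k\in\mathcal E).$$
Applying (13) to both sides shows $\pi_k\asymp s_k$. Put
$$\delta=\sum_e\pi_eP_{e0}=\mathbb E\frac{\langle\pi,S_+\rangle z_0}Z,\qquad Y=\sum_e\pi_eP_{e0}\Gamma_e .$$

Multiply (11) by $\pi_e$ and sum. By stationarity the terms with $k\ne0$ cancel, leaving
$$\big|\langle\pi,S\rangle-\langle\pi,\omega\rangle-Y\big|\le|s|^2/8\quad\text{almost surely}. \tag{14}$$
Comparing (14) with its expectation gives $\langle\pi,S\rangle\ge\frac34|s|^2-|Y-\mathbb EY|$. Each $\Gamma_e$ has variance at most $n$, so $\mathbb E|Y-\mathbb EY|\le\delta\sqrt n$. For $\mathcal K:=\{\langle\pi,S\rangle<|s|^2/2\}$, Markov's inequality gives
$$\Pr(\mathcal K)\le4\delta\sqrt n/|s|^2 . \tag{15}$$

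*Step 4: the mean score vector has norm $O(\sqrt R)$.* Let $C_1$ be an absolute constant with $|\pi|\le C_1|s|$, and suppose $|s|>4C_1\sqrt R$. Whenever $z_0>0$ we have $|S_+|<2\sqrt R$, so
$$\langle\pi,S\rangle\le\langle\pi,S_+\rangle<|s|^2/2 .$$
By (15), $\delta\le\Pr(\mathcal K)\,|s|^2/(2R)\le2\epsilon\delta$. This forces $\delta=0$ and $Y=0$. The expectation of (14) then gives $\frac78|s|^2\le\langle\pi,\omega\rangle\le C_1|s|\sqrt R$, a contradiction. Hence $W\asymp R$.

*Step 5: the loss.* We have
$$\mu_*-F_\mu(S)=\sum_{k\in\mathcal E}\Delta_k\frac{S_{k+}^2}Z+\mu_*\frac\rho Z . \tag{16}$$
Inequality (12) at $e=*$, together with (13), gives
$$\sum_{k\in\mathcal E}s_k^2\Delta_k\lesssim R^2 . \tag{17}$$
Since $Z\ge R$ and $\mathbb ES_k^2\lesssim s_k^2$, the first term of (16) has expectation $\lesssim R$. For the second term it suffices to show $\mu_*\mathbb Ez_0\lesssim R$.

If $|s|^2\le R$, then on (9) we have $t\le9/16$ and $z_0\ge\frac14$. So $P_{*0}\gtrsim s_*/R$, and (12) at $e=*$ gives $\mu_*\lesssim R$.

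If $|s|^2>R$, multiply (12) by $\pi_e$, sum, and keep only the term $k=0$ on the left. By (17) and Step 4, $\delta\mu_*\lesssim R$. Outside $\mathcal K$, whenever $z_0>0$ we have $Z\le4R$ and thus $\langle\pi,S_+\rangle/Z\ge\frac18$. With (15),
$$\mathbb Ez_0\le\Pr(\mathcal K)+8\delta\le9\delta .$$

In both cases $\mathbb E[\mu_*-F_\mu(S)]\lesssim R$. Finally,
$$L\le\mu_*-F_\mu(S)+2\max_e|\Gamma_e-\mu_e| .$$
Since $|\gamma_{ie}|\le1$, Hoeffding's lemma bounds the expected maximum by $\sqrt{2n\ln(2m)}$. ∎

## V. THE PLATFORM'S DESIGN PROBLEM

We now compare the square rule with a much larger class of designs. A *mechanism* gives each agent an arbitrary action set. It maps action profiles, possibly at random, to an allocation $x$ and to costs $T_i\ge0$ of finite expectation. Agent $i$ receives $\langle\gamma_i,x\rangle-T_i$. The costs are wasted, as effort is in the MMG, so $L^{\rm net}=L+\sum_iT_i$. The mechanism may identify the agents and may depend on the laws of their stakes.

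**Theorem 4 (Floor for all mechanisms).** There are absolute constants $c_0>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $m\ge2$, there are independent stakes with $g_i\le1$ under which every Bayes–Nash equilibrium of every mechanism has
$$\mathbb EL^{\rm net}\ge c_0\min\{n,\sqrt{n\ln m}\}.$$

*Proof.* Let the $\theta_i$ be independent and uniform on $[-1,1]$, and put
$$h_N=\mathbb E\Big|\sum_{i\le N}\theta_i\Big|-\frac12\,\mathbb E\Big|\sum_{i\le N}\operatorname{sgn}\theta_i\Big| .$$
By the central limit theorem and uniform integrability,
$$h_N/\sqrt N\to\sqrt{2/\pi}\,\big(1/\sqrt3-1/2\big)>1/20 .$$
Choose $n_0$ so that $h_N\ge\sqrt N/20$ for all $N\ge n_0$.

Let $d=\min\{\lfloor\log_2m\rfloor,\lfloor n/n_0\rfloor\}$. Split the agents into $d$ groups $\mathcal N_j$, each of size at least $\lfloor n/d\rfloor$. Label the events by a surjection $a:\mathcal E\to\{\pm\frac12\}^d$, and give $i\in\mathcal N_j$ the stakes $\gamma_{ie}=\theta_ia_j(e)$. Its payoff is $\theta_iX_j-T_i$, where $X_j=\sum_ea_j(e)x_e\in[-\frac12,\frac12]$. The optimal welfare is
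$$\max_e\Gamma_e=\frac12\sum_j\Big|\sum_{i\in\mathcal N_j}\theta_i\Big| .$$

Fix an equilibrium, and let $u_i(\theta)$ be the supremum of type $\theta$'s expected payoff over its actions. As a supremum of affine functions with bounded slopes, $u_i$ is convex and Lipschitz. Its derivative is $\mathbb E[X_j\mid\theta_i=\theta]$ almost everywhere. Costs are nonnegative, so $u_i(0)\le0$, and integration gives
$$\mathbb Eu_i\le\mathbb E[(\operatorname{sgn}\theta_i-\theta_i)X_j].$$
Nonnegative costs also give $\mathbb Eu_i\le\mathbb E[\theta_iX_j]$. Average the two bounds and sum over the group:
$$\sum_{i\in\mathcal N_j}\mathbb Eu_i\le\frac14\,\mathbb E\Big|\sum_{i\in\mathcal N_j}\operatorname{sgn}\theta_i\Big| .$$
Therefore $\mathbb EL^{\rm net}\ge\frac12\sum_jh_{|\mathcal N_j|}\ge\sqrt{nd}/60$, which has the stated order. ∎

In the setting of Theorem 3 we always have $L^{\rm net}\le n+n/R\le2n$. Hence, when $|\omega|^2\le14\sqrt n$, the fading reserve with $R=14\sqrt n$ attains the optimal worst-case order
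$$\Theta\big(\min\{n,\sqrt{n\log m}\}\big)$$
for all $n\ge n_0$ and $m\ge2$. A platform that knew the laws could reach this order by displaying the event with the best mean stake. The square rule reaches it in every equilibrium while observing only total scores.

## VI. NUMERICAL OBSERVATIONS

Take two events with $\omega=(9,1)$ and 100 agents in an open market, each with stakes $(0,1)$. The values below are rounded solutions of the first-order equations, and no proof depends on them.

*Softmax:* At $\lambda=1$ each payoff is concave in own effort, so the MMEs correspond to the solutions of $S_2-S_1=-8+100x_1x_2$. There are three, with $x_2\approx0.0003$, $0.05$ and $0.89$. The event that every agent favours may be dominant or almost forgotten.

*Fixed reserve:* At $R=4$ the equations are $S_1=9-100S_1x_2/Z$ and $S_2=1+100S_2x_1/Z$, with $S>0$. Their solution is $S\approx(3.5,5.1)$, with $x_2\approx0.66$. By Theorem 2 this is the only equilibrium.

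## VII. CONCLUSIONS

In open markets with symmetric quadratic costs, requiring uniqueness for every crowd and every record forces a ratio rule to have quadratic growth, and Theorem 1 identifies all rules that meet the requirement. With bounded stakes and a bounded importance norm, the fading reserve adds global convergence and an allocation loss independent of the size of the market. Tuned to the number of agents, it also has the best possible worst-case order of net loss under independent private stakes.

These guarantees measure welfare by the agents' stakes and do not assert agreement with objective importance. Other cost exponents, unequal costs of preservation and suppression, and correlated private stakes are not covered. We also do not know whether a single rule can attain the optimal Bayesian order without being tuned to $n$.

## REFERENCES

[1] G. Wadhwa and R. Sultana, "Competing for collective memory: Strategic visibility under limited attention," arXiv preprint, Nov. 2026.

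[2] S. Skaperdas, "Contest success functions," *Economic Theory*, vol. 7, pp. 283–290, 1996.

[3] O. Madmon, I. Pipano, I. Reinman, and M. Tennenholtz, "On the convergence of no-regret dynamics in information retrieval games with proportional ranking functions," arXiv:2405.11517, 2024.

[4] S. P. Lalley and E. G. Weyl, "Nash equilibria for quadratic voting," arXiv:1409.0264, 2014.

[5] J. X. Eguia, N. Immorlica, K. Ligett, E. G. Weyl, and D. Xefteris, "A new consensus protocol: Quadratic voting with multiple alternatives," working paper, 2019.

[6] J. X. Eguia, N. Immorlica, S. P. Lalley, K. Ligett, E. G. Weyl, and D. Xefteris, "Efficiency in collective decision-making via quadratic transfers," arXiv:2301.06206, 2023.

[7] M. Monroe and B. Waggoner, "Public projects with preferences and predictions," arXiv:2403.01042, 2024.

[8] V. Buterin, Z. Hitzig, and E. G. Weyl, "A flexible design for funding public goods," *Management Science*, vol. 65, no. 11, pp. 5171–5187, 2019.

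[9] R. A. Pasquini, "Optimal allocation of limited funds in quadratic funding," arXiv:2207.14775, 2022.

[10] J. D. Hartline and T. Roughgarden, "Optimal mechanism design and money burning," in *Proc. ACM STOC*, 2008, pp. 75–84.

[11] M. Drexl and A. Kleiner, "Why voting? A welfare analysis," *American Economic Journal: Microeconomics*, vol. 10, no. 3, pp. 253–271, 2018.

[12] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave $n$-person games," *Econometrica*, vol. 33, no. 3, pp. 520–534, 1965.

[13] P. R. Milgrom and R. J. Weber, "Distributional strategies for games with incomplete information," *Mathematics of Operations Research*, vol. 10, no. 4, pp. 619–632, 1985.
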